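# Exact worst-case errors of the modal curve for mixing random fields with Gaussian marginals

Claude

*Autonomous unpublished manuscript*

**Abstract** The modal curve of a sample of $n$ curves is the observed curve at which a kernel density estimate is largest. We find the exact order of its worst-case error over three classes of stationary mixing random fields that satisfy the usual bound on joint small ball probabilities. The marginal law is Gaussian on a Hilbert space, with polynomially decaying eigenvalues. The kernel is Lipschitz and log-concave, and the bandwidth $h\to0$ has small ball probability $n^{-o(1)}$. For Brownian curves in $L^2$, consistency over the class is equivalent to $h(\log n)^{1/4}\to\infty$ under slow polynomial mixing, to $h(\log n)^{3/8}\to\infty$ under fast polynomial mixing, and to $h(\log n)^{1/2}(\log\log n)^{-1/4}\to\infty$ under exponential mixing. These restrictions disappear if the joint densities are bounded, or if the candidate curves are taken from a sparse subgrid.

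**Keywords** Modal curve · Functional random field · Small ball probability · Mixing · Lower bound

## 1 Introduction

A sequence of images attaches a curve to each pixel, and curves at nearby pixels are dependent. Dabo-Niang et al. (2010) describe oxygen concentrations in sediments in this way, and measure the heterogeneity of a region by means of its modal curve. They prove that the maximizer of a kernel density estimate over a fixed set is consistent. Their hypotheses are a mixing condition and either of two local dependence conditions, one on joint densities and one on joint small ball probabilities. Their Remark 2 anticipates logarithmic rates and singles out laws dominated by Wiener measure. In their computations, the maximum is taken over the observed curves.

Kernel modes of curves go back to Gasser et al. (1998), and were developed by Dabo-Niang et al. (2004, 2006) and Ferraty and Vieu (2006). For independent data in $\mathbb R^d$, Abraham et al. (2003, 2004) give conditions under which restricting the maximum to the sample is harmless. In infinite dimension, Mas (2012) proves logarithmic lower bounds for regression, and Dereich and Lifshits (2005) study small balls centred at a typical observation. We know of no necessary bandwidth condition for the modal curve that reflects spatial dependence.

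We determine here how far the consistency theory of Dabo-Niang et al. (2010) extends to the maximum over the observed curves, in the Gaussian setting of their remark. Take Brownian curves in $L^2[0,1]$ and $h=(\log n)^{-\nu}$ with $0<\nu<1/2$. All their bandwidth conditions then hold, and we show that the density estimate is accurate at every observation. Nevertheless, under their small ball dependence condition, consistency is guaranteed exactly for $\nu<1/4$ if the polynomial mixing is slow, and exactly for $\nu<3/8$ if it is fast. Under their joint density condition it holds for every $\nu<1/2$. Thus the two local conditions are not interchangeable.

This does not contradict their theorems, which concern a fixed set of candidates and assume a concentration condition (their H4) that infinite-dimensional Gaussian laws do not satisfy.

Section 2 gives the upper bounds and the fields that attain them. Section 3 treats Gaussian-dominated laws and a modified algorithm. Section 4 discusses what remains open.

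## 2 The modal curve under spatial dependence

Let $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^N}$ be a strictly stationary field with values in a separable Hilbert space $(\mathcal E,\|\cdot\|)$. It is observed on $\mathcal I_{\mathbf n}=\prod_{k=1}^N\{1,\dots,n_k\}$, whose sides tend to infinity with bounded ratios. Put $n=\mathrm{Card}\,\mathcal I_{\mathbf n}$ and $L=\log n$. For a deterministic bandwidth $h=h_{\mathbf n}$, define
$$\widehat G(x)=\frac1n\sum_{\mathbf i\in\mathcal I_{\mathbf n}}K\Big(\frac{\|X_{\mathbf i}-x\|}{h}\Big),\qquad X_{modal}\in\arg\max\{\widehat G(x):x\in\{X_{\mathbf i},\ \mathbf i\in\mathcal I_{\mathbf n}\}\}.$$
This is the modal curve of Dabo-Niang et al. (2010, Sect. 3.1.1), with the whole region as vicinity. The letters $c,C$ denote positive constants that may change from line to line, and estimates are understood for large $n$.

### 2.1 Assumptions

Fix an orthonormal basis $(e_j)$ and write $x_j=\langle x,e_j\rangle$. Let $\gamma$ be the law of a vector $Y$ with independent $\mathcal N(0,\lambda_j)$ coordinates, where $(\lambda_j)$ is nonincreasing and $\lambda_j\sim c_\lambda j^{-a}$ for some $c_\lambda>0$ and $a>1$. Brownian motion and the Brownian bridge in $L^2[0,1]$ have $a=2$. Put $|x|^2=\sum_jx_j^2/\lambda_j$ and $\psi(t)=\gamma(B(0,t))$.

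**H1.** $K$ is Lipschitz, nonincreasing and log-concave on $[0,\infty)$, positive on $[0,1)$ and zero on $[1,\infty)$.

**H2.** The marginal law is $e^{-\Phi}\gamma$, where $\Phi$ is bounded and Lipschitz, and $J=\Phi+\frac12|\cdot|^2$ has a unique minimizer $\omega$.

**H3.** $h\to0$ and $\kappa:=L^ah^{2a/(a-1)}\to\infty$.

The triangular and quadratic kernels satisfy H1. Under H2, $\mathbf P(X_{\mathbf i}\in B(x,t))/\psi(t)\to e^{-J(x)}$ as $t\to0$, so $\omega$ is the mode. The Gaussian case is $\Phi=0$, $\omega=0$.

We use the following classical facts (Prékopa 1973; Bogachev 1998; Li and Shao 2001). The measure $\gamma$ is log-concave, and so is its convolution with a log-concave function. Every ball satisfies $\gamma(B(x,t))\le\psi(t)$. Every symmetric Borel set satisfies $\gamma(x+A)\ge e^{-|x|^2/2}\gamma(A)$. Finally, the smooth function $\Psi(u)=\mathbf P(\|Y\|^2\le u)$ is log-concave, and
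$$-\log\Psi(u)\sim c_\psi u^{-1/(a-1)},\qquad \sigma(u):=(\log\Psi)'(u)\sim\frac{c_\psi}{a-1}u^{-a/(a-1)}\qquad(u\to0).\tag{1}$$
The second relation follows from the first because $\sigma$ is monotone.

Put $m=-\log\psi(h)$ and $s=\sigma(h^2)$. Then $sh^2\asymp m$, $s\asymp m^a$ and $\kappa\asymp(L/m)^a$. In particular, $\kappa\to\infty$ means exactly that $\psi(h)=n^{-o(1)}$.

### 2.2 Dependency conditions

#### 2.2.1 Local dependence

The first condition is (4) of Dabo-Niang et al. (2010), with reference measure $\gamma$:
$$\text{for }\mathbf i\ne\mathbf j,\text{ the law of }(X_{\mathbf i},X_{\mathbf j})\text{ has density at most }C\text{ with respect to }\gamma\times\gamma.\tag{2}$$
The second is their (5), written as an upper bound that is uniform in the centre. For some $\varepsilon_1\in(0,1]$,
$$\mathbf P\big(X_{\mathbf i}\in B(x,t),\,X_{\mathbf j}\in B(x,t)\big)\le C\psi(t)^{1+\varepsilon_1}\qquad(\mathbf i\ne\mathbf j,\ x\in\mathcal E,\ t>0).\tag{3}$$

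#### 2.2.2 Mixing

For finite sets of sites $E,E'$, let $\alpha(E,E')$ be the strong mixing coefficient between the $\sigma$-fields they generate. We always assume
$$\alpha(E,E')\le C\min(\mathrm{Card}\,E,\mathrm{Card}\,E')\,\varphi(\mathrm{dist}(E,E')),\qquad\varphi(t)\le Ct^{-\theta},\quad\theta>N.\tag{4}$$

Put $D=L\kappa^{-1/(a-1)}$, so that $D=o(L)$ and $1/\kappa=D^{a-1}L^{1-a}$. We distinguish four cases.

| Case | Local condition | Mixing | $\Lambda$ |
|---|---|---|---|
| (a) | (3) | slow polynomial: $\theta<N/\varepsilon_1$ | $L$ |
| (b) | (3) | fast polynomial: $\theta>N/\varepsilon_1$ | $D$ |
| (c) | (3) | exponential: $\varphi(t)\le Ce^{-ct}$ | $\min(D,\log L)$ |
| (d) | (2) | any $\theta>N$ | $1$ |

In each case we set
$$R_{\mathbf n}=\big(L^{1-a}+\Lambda/\kappa\big)^{1/2}.$$

### 2.3 Preliminary results

Let $G(x)=EK(\|Y-x\|/h)$ and $W(x)=\log(G(0)/G(x))$. The function $W$ is finite, continuous and convex. We compare it with the first of the quadratic forms
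$$q(x)=\sum_j\frac{s\,x_j^2}{1+2s\lambda_j},\qquad b(x)=\sum_j\frac{2s\lambda_j\,x_j^2}{1+2s\lambda_j},\qquad\text{for which}\quad\|x\|^2=\frac{q(x)}s+b(x).\tag{5}$$
Let $\Pi_d$ be the projection on the first $d$ coordinates, and $Q_d=I-\Pi_d$. A function or event is called *increasing* if it is a nondecreasing function of the sequence of absolute values of the coordinates. *Decreasing* is defined likewise.

**Lemma 1**

(i) *$W-q$ is increasing. In particular, $W$ is increasing and $W\ge q$.*

(ii) *$W(x)\le W(Q_dx)+\frac12|\Pi_dx|^2$.*

(iii) *If $w=o(m)$, then $W\le(1+o(1))q$ uniformly on $\{q\le w\}$.*

*Proof* We use the Poisson representation of the noncentral chi-square law. The variable $(Y_j-x_j)^2$ is distributed as $Y_j^2$ plus an independent sum of exponential variables of mean $2\lambda_j$, whose number is Poisson with mean $x_j^2/(2\lambda_j)$. Summing over $j$, we see that $\|Y-x\|^2$ has the law of $\|Y\|^2+T_x$, with $T_x\ge0$ independent of $Y$. Hence
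$$Ee^{-sT_x}=e^{-q(x)},\qquad e^{-W(x)}=EU(T_x),\qquad U(t)=\frac1{G(0)}\int_0^1\Psi(v^2h^2-t)\,(-K'(v))\,dv.$$

Since $\sigma\ge s$ on $(0,h^2]$, we have $U(t+t')\le e^{-st'}U(t)$. If $x_j'^2=x_j^2+z_j^2$ for all $j$, then $T_{x'}$ is distributed as the independent sum $T_x+T_z$. Thus $W(x')\ge W(x)+q(z)$, which is (i). Assertion (ii) holds because $T_{\Pi_dx}=0$ with probability $e^{-|\Pi_dx|^2/2}$.

For (iii), fix $\epsilon>0$ and a small $\eta>0$. For $0\le t\le\eta h^2$,
$$-G(0)U'(t)\le\sigma((1-3\eta)h^2)\,G(0)U(t)+K(0)\sup_{u\le(1-3\eta)h^2}\Psi'(u).$$
Also $G(0)U(t)\ge K(\sqrt{1-\eta})\,\Psi((1-2\eta)h^2)$, so by (1) the last term is $o(G(0)U(t))$. If $\eta$ is small enough, it follows that $U(t)\ge e^{-(1+\epsilon)st}$ on $[0,\eta h^2]$.

Markov's inequality gives $\mathbf P(T_x>\eta h^2)\le2E(1-e^{-sT_x})\le2q(x)$. With Jensen's inequality we obtain
$$e^{-W(x)}\ge e^{-(1+\epsilon)q(x)}-2q(x)e^{-\eta sh^2}.$$
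For $q(x)\le w=o(m)$, this yields $W(x)\le(1+\epsilon+e^{-cm})q(x)$. □

The function $\Gamma(w)=\gamma(W\le w)$ is positive and log-concave on $(0,\infty)$, and $\Gamma(0+)=0$. We can therefore define $w(p)$ by $\Gamma(w(p))=p$. The set $S(p)=\{W\le w(p)\}$ consists of the fraction $p$ of curves with the best expected score.

**Lemma 2** *The following statements hold uniformly for $n^{-1}\le p\le n^{-1/4}$, with $w=w(p)$.*

(i) *We have $w/s\sim(c_\psi/\log(1/p))^{a-1}$ and $w=o(m)$. For all $y\ge0$,*
$$\Gamma(w-y)\le pe^{-c\kappa y},\qquad\Gamma(w+y)\le pe^{C\kappa y}.\tag{6}$$
*Consequently $w(p)-w(p')\asymp\kappa^{-1}\log(p/p')$ for $p'<p$ in this range.*

(ii) *For all $y,u\ge0$ and $d\ge0$,*
$$\gamma\{x:W(x)\le w+y,\ b(Q_dx)>u\}\le3pe^{C\kappa y}\,\mathbf P(\|Q_dY\|^2>c\kappa u),\tag{7}$$
$$\gamma\big(S(p)\cap\{b\le u\}\big)\ge\tfrac12\,p\,\Psi(c\kappa u)^2.\tag{8}$$

(iii) *For every $C_0$ there is $\eta_0>0$ such that, for all integers $1\le d\le\eta_0D$ and all $z\in\mathcal E$,*
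$$\gamma\big(S(p)\cap B(z,C_0L^{(1-a)/2})\big)\le pe^{-d}.$$

*Proof* (i) Fix $v>0$ and let $u=vL^{1-a}$. Then $su\asymp L/\kappa\asymp m(m/L)^{a-1}=o(m)$. Since $q\le s\|\cdot\|^2$, Lemma 1(iii) gives $\Gamma(su)\ge\Psi((1-o(1))u)$.

For the reverse bound, let $\mathcal L(z)=Ee^{-z\|Y\|^2}=\prod_j(1+2z\lambda_j)^{-1/2}$, and take $z=\sigma(u)\asymp L^a$, which exceeds $s$. Since $W\ge q$,
$$\Gamma(su)\le e^{zu}Ee^{-(z/s-1)q(Y)}=e^{zu}\mathcal L(z)/\mathcal L(s).$$
Here $\mathcal L(s)\ge e^{-sh^2}\psi(h)=e^{-O(m)}$. The tangent bound $\Psi(t)\le\Psi(u)e^{z(t-u)}$, used for $t\le1$, gives
$$\mathcal L(z)=\int_0^\infty ze^{-zt}\Psi(t)\,dt\le ze^{-zu}\Psi(u)+e^{-z}.$$
Therefore $L^{-1}\log\Gamma(svL^{1-a})\to-c_\psi v^{-1/(a-1)}$.

These functions of $v$ are concave, so they converge locally uniformly, together with their one-sided derivatives. This gives the equivalent of $w/s$ and shows that the slopes of $\log\Gamma$ at $w$ are of order $\kappa$. Concavity then gives (6).

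(ii) By (6), we can choose $\zeta=c\kappa$ with $\Gamma(w-y)\le pe^{-4\zeta y}$ for all $y\ge0$. Then
$$\int_{S(p)}e^{2\zeta(w-W)}d\gamma\le2p.\tag{9}$$
Let $\gamma'$ be the probability measure proportional to $e^{-\zeta q}\gamma$. Its coordinates are independent centred Gaussians, with variances at most $(1+2s\lambda_j)/(2s\zeta)$. So under $\gamma'$, the variable $b(Q_dx)$ is stochastically smaller than $\|Q_dY\|^2/\zeta$.

The measure $\mu_y=\mathbf 1_{\{W\le w+y\}}e^{\zeta(w-W)}\gamma$ has total mass between $p$ and $3pe^{C\kappa y}$, by (6) and (9). By Lemma 1(i), its density with respect to $\gamma'$ is decreasing. Harris's (1960) inequality states that increasing functions of independent variables are nonnegatively correlated. It gives $\mu_y(A)\le\mu_y(\mathcal E)\gamma'(A)$ for increasing $A$, and the reverse inequality for decreasing $A$.

Since $\gamma\le e^{\zeta y}\mu_y$ on $\{W\le w+y\}$, (7) follows. For $A=\{b\le u\}$, the Cauchy–Schwarz inequality and (9) give
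$$p\Psi(\zeta u)\le\mu_0(A)\le\big(2p\,\gamma(S(p)\cap A)\big)^{1/2},$$
which is (8).

(iii) Put $t=C_0L^{(1-a)/2}$ and $p^*=\mathbf P(W(Q_dY)\le w)$. By Lemma 1(i) and independence, the measure to be bounded is at most $p^*\,\mathbf P(\|\Pi_d(Y-z)\|<t)$. By Lemma 1(ii) and (6),
$$p^*\,\mathbf P(|\Pi_dY|^2\le d/\kappa)\le pe^{Cd}.$$
Comparing volumes in $\mathbb R^d$, we get
$$\frac{\mathbf P(\|\Pi_d(Y-z)\|<t)}{\mathbf P(|\Pi_dY|^2\le d/\kappa)}\le\Big(\frac{e\,t^2\kappa}{d\lambda_d}\Big)^{d/2}\le\big(CC_0^2(d/D)^{a-1}\big)^{d/2}.$$
It suffices to take $\eta_0$ small. □

The next lemma controls $\widehat G$ at the observations, although these are dependent on the terms of the sum. Put $G_\Phi(x)=E\widehat G(x)$.

**Lemma 3** *Under H1–H3 and (4), there is $\delta>0$ such that $\max_{\mathbf i\in\mathcal I_{\mathbf n}}|\widehat G(X_{\mathbf i})-G_\Phi(X_{\mathbf i})|\le n^{-\delta}$ with probability tending to one.*

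*Proof* Let $k=\lceil n^{1/8}\rceil$. Consider first a finite class $\mathcal F$ of functions $g$ with values in $[-1,1]$ and $Eg(X_{\mathbf i})=0$, such that $\log(2\,\mathrm{Card}\,\mathcal F)\le k^{1/8}$. Put $Z_g=n^{-1}\sum_{\mathbf i}g(X_{\mathbf i})$. We claim that
$$E\max_gZ_g\le Ck^{-1/8}.\tag{10}$$

For $z\in\mathbb R^{\mathcal F}$, let $V(z)$ be the unit vector with positive entries such that $V_g(z)^2$ is proportional to $\exp(k^{1/4}z_g)$. Differentiation gives $\|V(z)-V(z')\|_2\le\frac12k^{1/4}\|z-z'\|_\infty$. The weights $V_g(z)^2$ have entropy at most $k^{1/8}$, so
$$\max_gz_g\le\sum_gV_g(z)^2z_g+k^{-1/8}.$$

Draw sites $\mathbf i_0,\dots,\mathbf i_{2k}$ uniformly from $\mathcal I_{\mathbf n}$, independently of each other and of the field. Let $Z'$ and $Z''$ be the analogues of $Z$ computed from $\mathbf i_1,\dots,\mathbf i_k$ and from $\mathbf i_{k+1},\dots,\mathbf i_{2k}$. Hoeffding's maximal inequality, applied given the field, bounds both $E\|Z-Z'\|_\infty$ and $E\|Z-Z''\|_\infty$ by $(2k^{-7/8})^{1/2}$. Since $Z_g$ is the conditional mean of $g(X_{\mathbf i_0})$ given the field,
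$$E\max_gZ_g\le E\sum_gV_g(Z')V_g(Z'')g(X_{\mathbf i_0})+Ck^{-1/8}.\tag{11}$$

Except on an event of probability $O(k^2n^{-1/2})$, the sites are at mutual distances at least $n^{1/(2N)}$. Condition on such sites. We use the covariance inequality of Dehling and Philipp (1982): Hilbert-valued vectors $\xi,\xi'$ of norm at most one, with strong mixing coefficient $\alpha$, satisfy $|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le C\alpha$, where $C$ is universal.

Apply it first to replace $V(Z')$ in (11) by its mean $\bar V$. Apply it again to separate $V(Z'')$ from the centred vector $(\bar V_g\,g(X_{\mathbf i_0}))_g$. By (4), the conditional expectation of the sum in (11) is $O(kn^{-1/2})$. The sum is always bounded by one, so (10) follows.

Now let $d=\lceil k^{1/16}\rceil$. By Gaussian tail bounds, with probability tending to one every observation satisfies $\|X_{\mathbf i}\|\le L$ and $\|Q_dX_{\mathbf i}\|\le Ld^{(1-a)/2}$. The ball of radius $L$ in $\Pi_d\mathcal E$ has a $1/n$-net of at most $(3Ln)^d$ points. Apply (10) and Markov's inequality to the functions $\pm(K(\|\cdot-z\|/h)-G_\Phi(z))/K(0)$, with $z$ in the net. Every observation is within $n^{-c}$ of the net, and $\widehat G-G_\Phi$ has Lipschitz constant $C/h=n^{o(1)}$. This proves the lemma. □

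We have $G(0)\ge K(1/2)\psi(h/2)=n^{-o(1)}$ and $w(n^{-1/4})=o(L)$. So when $\Phi=0$, Lemma 3 shows that, with probability tending to one,
$$\min_{\mathbf i}W(X_{\mathbf i})\le w(n^{-1/4})\quad\Longrightarrow\quad W(X_{modal})\le\min_{\mathbf i}W(X_{\mathbf i})+n^{-\delta/2}.\tag{12}$$
Note that $n^{-\delta/2}=o(1/\kappa)$.

The last lemma is a first-visit argument of the kind used for extremes of dependent sequences (see Leadbetter 1983).

**Lemma 4** *Assume (4). Let $\mathcal J$ be a finite set of sites, $r\ge1$ and $p_1=\mathbf P(X_{\mathbf i}\in A)>0$. Suppose that $\mathbf P(X_{\mathbf i}\in A,X_{\mathbf j}\in A)\le p_2$ for distinct sites of $\mathcal J$ at distance less than $r$. Then*
$$\mathbf P(X_{\mathbf i}\notin A\text{ for all }\mathbf i\in\mathcal J)\le\frac1{p_1\mathrm{Card}\,\mathcal J}+C\,\frac{\varphi(r)+r^Np_2}{p_1}.$$

*Proof* Order $\mathcal J$ and call the left side $p_0$. By (4), the probability that $X_{\mathbf i}\in A$ while no earlier site at distance at least $r$ takes a value in $A$ is at least $p_1p_0-C\varphi(r)$. Hence $\mathbf i$ is the first site with a value in $A$ with probability at least $p_1p_0-C\varphi(r)-Cr^Np_2$. These probabilities sum to at most one. □

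### 2.4 The worst-case error

**Theorem 1** *Assume H1–H3 with $\Phi=0$, and (4). In each of the cases (a)–(d), $\|X_{modal}\|=O_{\mathbf P}(R_{\mathbf n})$.*

*Proof* Fix $M\ge1$. In each case we find $p\in[n^{-1},n^{-1/4}]$ and a symmetric set $A\subset S(p)$ such that
$$\log(np)\le C(1+\Lambda)+\log M,\qquad\sup_A\|x\|\to0,\qquad\mathbf P(\text{the sample misses }A)\le\frac CM+o(1).\tag{13}$$
By (5) and (8), the set $A_p=S(p)\cap\{b\le1/\kappa\}$ has measure at least $cp$ and satisfies the middle requirement.

*Case (a).* Take $p=n^{-1/4}$ and $A=A_p$. Apply Lemma 4 on the subgrid of mesh $r=\lceil n^{1/(2N)}\rceil$, with $p_2=0$.

*Case (d).* Take $p=M/n$ and $A=A_p$. Apply Lemma 4 on $\mathcal I_{\mathbf n}$, with $p_2=Cp^2$ and $r^N=n^\beta$, where $N/\theta<\beta<1$.

*Case (b).* Choose $N/\theta<\beta<\varepsilon_1$ and a small $\eta>0$, and let $A=S(p)\cap\{b\le\eta L^{1-a}\}$. By (8) and (1),
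$$\gamma(A)\ge\tfrac12p\,\Psi(c\eta D^{1-a})^2\ge pe^{-C_\eta(1+D)}.$$
Take $p=Me^{C_\eta(1+D)}/n=n^{-1+o(1)}$, so that $\gamma(A)\ge M/n$. By (5) and Lemma 2(i), $A\subset B(0,t)$ with $t^2=(c_\psi^{a-1}+2\eta)L^{1-a}$. By (1), $\psi(t)\le n^{-1+\eta'}$, where $\eta'\to0$ as $\eta\to0$. Condition (3) and Lemma 4, with $r^N=n^\beta$, bound the probability of missing $A$ by
$$M^{-1}+Cn^{1-\beta\theta/N}+Cn^{1+\beta-(1+\varepsilon_1)(1-\eta')}.$$
This is $M^{-1}+o(1)$ when $\eta$ is small enough.

*Case (c).* If $D\le\log L$, use the construction of case (b). Otherwise take $p=ML^N/n$ and $A=A_p$. Apply Lemma 4 on a subgrid of mesh $r\asymp L$, chosen so that $\varphi(r)\le n^{-2}$.

This proves (13). If the sample meets $A$, then (12) gives $W(X_{modal})\le w(p)+1/\kappa$. By (7), the expected number of observations with $W\le w(p)+1/\kappa$ and $b>u$ is at most $Cnp\,e^{-c\kappa u}$. This is below $1/M$ for $u=C_M(1+\Lambda)/\kappa$. So by (5), with probability at least $1-C/M-o(1)$,
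$$\|X_{modal}\|^2\le CL^{1-a}+C_M(1+\Lambda)/\kappa.$$
Finally, $1/\kappa\le R_{\mathbf n}^2$. Indeed, either $\Lambda\ge1$, or $D<1$ and then $1/\kappa\le L^{1-a}$. □

We now show that the first three bounds are attained. The idea is to make the good candidates near the mode occur in rare spatial clusters, which the observed region misses. In cases (b) and (c), the curves in a cluster are kept apart from each other, so that condition (3) cannot detect the cluster. Superposing rare events at widely separated scales is a standard way to build mixing counterexamples (see Bradley 2007).

**Theorem 2** *Assume H1 and H3, and fix one of the cases (a), (b), (c). For every sequence of regions with $\mathbf n\to\infty$, there are a stationary field with marginal $\gamma$, satisfying (4) and the conditions of that case, and a subsequence along which*
$$\mathbf P(\|X_{modal}\|\ge cR_{\mathbf n})\to1.$$
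*In cases (b) and (c), the field satisfies (3) with $\varepsilon_1=1$ and (4) for every $\theta$.*

*Proof* By (1), $n\psi(cL^{(1-a)/2})\to0$ for small $c$. So for any field with marginal $\gamma$, we have $\|X_{modal}\|\ge cL^{(1-a)/2}$ with probability tending to one. If $\Lambda$ is bounded along a subsequence, then so is $D$. In that case $R_{\mathbf n}^2=O(L^{1-a})$ and an independent field will do. We may thus assume that $\Lambda\to\infty$, and it remains to obtain the lower bound $c(\Lambda/\kappa)^{1/2}$.

*Step 1: parameters.* In case (a), choose $\varepsilon_1<\beta_1<\beta_2<N/\theta$ and $0<\beta_0<\min(\beta_2-\beta_1,\,1-\beta_2\theta/N,\,1/2)$. Set
$$p=n^{\beta_0-1},\qquad\tau=n^{-\beta_1},\qquad r=\lceil n^{\beta_2/N}\rceil.$$
In cases (b) and (c), let $t=C_0L^{(1-a)/2}$, with $C_0$ so large that $\psi(t/2)\ge n^{-1/4}$. Take $\eta_0\le1$ from Lemma 2(iii), and set
$$d=\lfloor\eta_0\Lambda\rfloor,\qquad p=e^{d/4}/n,\qquad\tau=1,\qquad r=\lceil e^{d/(3N)}\rceil.$$
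In all cases,
$$\log(np)\asymp\Lambda,\qquad\frac{np}{\tau r^N}\to0,\qquad r=o(n^{1/N}).\tag{14}$$

*Step 2: a set to avoid and a set to meet.* Put $w_0=w(1/n)$, $\Delta=w(p)-w_0\asymp\Lambda/\kappa$ and $\rho^2=\lambda_1\Delta/18$. Define
$$S=S(p),\qquad A=S\cap\{x_1^2<\rho^2\},\qquad F=\{W\le w_0+\Delta/2,\ x_1^2\ge\rho^2\}.$$
Suppose that the sample meets $F$ and avoids $A$. Then (12) forces $X_{modal}\in S\setminus A$, so $\|X_{modal}\|\ge\rho$, as required.

We claim that $n\gamma(F)\to\infty$. By log-concavity of $\Gamma$, the set $S^*=\{W\le w_0+\Delta/4\}$ satisfies $n\gamma(S^*)\ge(np)^{1/4}$. Its part with $x_1^2\ge\rho^2$ lies in $F$. The other part is symmetric, and its translate by $2\rho e_1$ lies in $F$, because on this part Lemma 1 gives
$$W(x+2\rho e_1)\le W(x)+9\rho^2/(2\lambda_1)=W(x)+\Delta/4.$$
One of the two parts carries at least half of the mass. Hence $n\gamma(F)\ge\frac12e^{-\Delta/9}(np)^{1/4}$, which tends to infinity since $\Delta=o(\log(np))$.

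*Step 3: the field.* Choose a subsequence of regions, indexed by $k$ and of sizes $n^{(k)}\ge2^k$, so sparse that
$$\sum_kp_k\le\tfrac14,\qquad n^{(k)}\sum_{j>k}p_j\to0.$$
Remove $\bigcup_{j>k}S_j$ from $A_k$ and from $F_k$. The resulting sets $A'_k,F'_k$, $k\ge1$, are all disjoint, and still $n^{(k)}\gamma(F_k')\to\infty$.

A *cluster* of level $k$ with origin $\mathbf z$ is built as follows. At each site of $\mathbf z+\{0,\dots,r_k-1\}^N$, draw independently a curve from $\gamma(\cdot\mid S_k)$. In case (a), retain each draw independently with probability $\tau_k$. In cases (b) and (c), retain a draw if it is at distance at least $t_k$ from all the other draws of the cluster. A retained draw that lies in $A_k'$ is *proposed* to its site.

The proposal at a given site of the cluster has subprobability law $(\tau_k/p_k)g_k\gamma$. In case (a), $g_k=\mathbf 1_{A_k'}$. In cases (b) and (c), Lemma 2(iii) gives
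$$(1-r_k^Ne^{-d_k})\mathbf 1_{A_k'}\le g_k\le\mathbf 1_{A_k'}.\tag{15}$$

Independently for each pair $(k,\mathbf z)$, place such a cluster with probability $\pi_k=u_kp_k/(\tau_kr_k^N)$, where $u_k\in[1,2]$ is chosen below. The laws of the level-$k$ proposals to a site then add up to $u_kg_k\gamma$. In particular, a site receives some proposal with probability at most $1/2$. Each site accepts its first proposal, the pairs $(k,\mathbf z)$ being ordered lexicographically.

The absence of earlier proposals is independent of a given proposal, and has probability at least $1/2$. So the accepted proposal of level $k$ has law $u_k\chi_kg_k\gamma$, where $\chi_k\in[1/2,1]$ is a continuous function of $u_1,\dots,u_k$. By the intermediate value theorem, we can choose the $u_k$ successively so that $u_k\chi_k=1$.

A site with no proposal receives an independent *background* curve, with law proportional to $(1-\sum_kg_k)\gamma$. The field so defined is a translation-equivariant function of i.i.d. variables. It is therefore stationary, and its marginal is exactly $\gamma$.

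*Step 4: mixing.* Let $\mathrm{dist}(E,E')=v>0$ and $\mathrm{Card}\,E\le\mathrm{Card}\,E'$. Recompute the field on $E$, ignoring the levels with $\sqrt N r_k\ge v$. The result is independent of the original field on $E'$. It differs from the original field on $E$ with probability at most $2\,\mathrm{Card}\,E\sum_{k:\sqrt Nr_k\ge v}p_k$. So the first inequality in (4) holds with
$$\varphi(v)=\sum_{k:\sqrt Nr_k\ge v}p_k.$$

In case (a), the choice of $\beta_0$ gives $\sum_kp_kr_k^\theta<\infty$. In cases (b) and (c), $p=n^{-1+o(1)}$ and $r=n^{o(1)}$, so this series converges for every $\theta$. In case (c), we also have $r\le2L^{1/3}$, so $\sum_kp_ke^{Cr_k}<\infty$ for every $C$. These bounds give the required decay of $\varphi$.

*Step 5: local dependence.* Let $B=B(x,u)$ and $\mathbf i\neq\mathbf j$. The laws of all proposals to a site and of its background curve add up to at most $2\gamma$. Distinct clusters and background curves are independent. Hence
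$$\mathbf P(X_{\mathbf i}\in B,X_{\mathbf j}\in B)\le4\psi(u)^2+\sum_k\xi_k,$$
where $\xi_k$ is the expected number of level-$k$ clusters that propose curves of $B$ to both sites.

In case (a), we use $\gamma(B\mid S_k)\le\min(1,\psi(u)/p_k)$ and $p_k\ge1/n^{(k)}$ to get
$$\xi_k\le2p_k\tau_k\gamma(B\mid S_k)^2\le2\tau_kp_k^{-\varepsilon_1}\psi(u)^{1+\varepsilon_1}\le2(n^{(k)})^{\varepsilon_1-\beta_1}\psi(u)^{1+\varepsilon_1}.$$
In cases (b) and (c), $\xi_k=0$ unless $u\ge t_k/2$, and then
$$\xi_k\le2p_k\le2(n^{(k)})^{-1/4}\psi(u)^2.$$
Summing over $k$ proves (3), with $\varepsilon_1=1$ in the last two cases.

*Step 6: the sample at level $k$.* An observation can lie in $A_k$ in only three ways.

- It lies in $\bigcup_{j>k}S_j$. The probability that some observation does so is at most $n^{(k)}\sum_{j>k}p_j\to0$.
- It comes from a level-$k$ cluster. The expected number of such clusters meeting the region is at most $2^Nn^{(k)}\pi_k$, which tends to zero by (14).
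- It is a background curve in $A_k'$. This is impossible in case (a). In the other cases, by (15), the expected number of such observations is at most $n^{(k)}p_kr_k^Ne^{-d_k}\le Ce^{-5d_k/12}\to0$.

So the sample avoids $A_k$ with probability tending to one.

By the mean ergodic theorem, at least a quarter of the observed sites receive background curves, with probability tending to one. Each of these curves lies in $F_k'$ independently, with probability at least $\gamma(F_k')$. Hence the sample meets $F_k$ with probability tending to one, and Step 2 concludes the proof. □

## 3 Some applications

### 3.1 Gaussian-dominated laws

We return to a general $\Phi$. For example, the bridge of a scalar diffusion with unit noise and drift $g\in C_b^2$ has
$$\Phi(x)=\tfrac12\int_0^1(g^2+g')(x(t))\,dt+\text{constant}$$
with respect to the Brownian bridge. It satisfies H2 when its mode is unique.

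**Theorem 3** *Assume H1 and H3, and fix one of the cases (a)–(d). Then $X_{modal}\to\omega$ in probability for every field satisfying H2, (4) and the conditions of that case if and only if $\Lambda/\kappa\to0$.*

*Proof* In case (d) the condition always holds. In the other cases, necessity follows from Theorem 2, applied to regions along which $\Lambda/\kappa$ stays away from zero.

Suppose that $\Lambda/\kappa\to0$. Perturbing $\omega$ in finitely many coordinates and using its minimality shows that $\sum_j(\omega_j/\lambda_j)^2\le\mathrm{Lip}(\Phi)^2$. By the Cameron–Martin formula, $\gamma(\omega+\cdot)$ therefore has density $\exp(-\frac12|\omega|^2+O(\|x\|))$ with respect to $\gamma$. This gives the first relation below, and the Lipschitz property of $\Phi$ gives the second:
$$W(\omega+x)=W(x)+\tfrac12|\omega|^2+O(\|x\|+h),\qquad G_\Phi(x)=G(0)e^{-W(x)-\Phi(x)+O(h)}.$$

For the set $A$ in (13), we have $\mathbf P(X_{\mathbf i}\in\omega+A)\asymp\gamma(A)$. The same applications of Lemma 4, with (3) now used at the centre $\omega$, show that the sample meets $\omega+A$ with probability at least $1-C/M-o(1)$. Put $w_0=w(1/n)$, so that $w(p)=w_0+o(1)$ by Lemma 2(i). By Lemma 3, with probability at least $1-C/M-o(1)$,
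$$W(X_{modal})+\Phi(X_{modal})\le w_0+J(\omega)+o(1).\tag{16}$$
In particular, $W(X_{modal})\le w_0+y$ for a constant $y$.

Fix $\eta>0$. We have $\mathbf P(\|Q_dY\|^2>u)\le C_de^{-u/(4\lambda_{d+1})}$. So for a large fixed $d$, (7) and (5) show that, with probability tending to one, every observation with $W\le w_0+y$ has $\|Q_dX_{\mathbf i}\|\le\eta$. Also, by Lemma 1(ii) and (6),
$$n\,\mathbf P(W(Q_dY)\le w_0-\eta)\le\frac{n\,\Gamma(w_0-\eta/2)}{\mathbf P(|\Pi_dY|^2\le\eta)}\to0.$$
Hence, by Lemma 1(i), with probability tending to one every observation $x$ satisfies
$$W(x)\ge w_0-\eta+q(\Pi_dx)\ge w_0-\eta+(1-o(1))\tfrac12|\Pi_dx|^2.$$

Inserting this in (16) gives $J(\Pi_dX_{modal})\le J(\omega)+C\eta+o(1)$. The sublevel sets of $J$ are compact and its minimizer is unique. Letting $\eta\to0$ and $M\to\infty$ proves consistency. □

For $a=2$ we have $\kappa=h^4L^2$, and H3 says that $h\to0$ and $hL^{1/2}\to\infty$. Theorems 1–3 then read as follows.

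| Case | Worst-case error for Brownian curves | Consistency over the class |
|---|---|---|
| (a) | $h^{-2}L^{-1/2}$ | iff $hL^{1/4}\to\infty$ |
| (b) | $L^{-1/2}+h^{-4}L^{-3/2}$ | iff $hL^{3/8}\to\infty$ |
| (c) | $L^{-1/2}+\min\{h^{-4}L^{-3/2},\ h^{-2}L^{-1}(\log L)^{1/2}\}$ | iff $hL^{1/2}(\log L)^{-1/4}\to\infty$ |
| (d) | at most $L^{-1/2}+h^{-2}L^{-1}$ | always |

For instance, take $h=(\log n)^{-2/5}$. The modal curve of independent Brownian paths converges to zero. Theorem 2 gives a field of Brownian paths that satisfies (3) with $\varepsilon_1=1$ and mixes faster than every power, and whose modal curve tends to infinity in norm along a subsequence.

### 3.2 An algorithm with fewer candidates

By Lemma 3, the failure comes from the supply of candidate curves and not from their scores. This suggests the following modification.

1. Let $\mathcal J_{\mathbf n}$ be the set of sites of $\mathcal I_{\mathbf n}$ whose coordinates are multiples of $\lceil n^{1/(2N)}\rceil$.
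2. For each $\mathbf j\in\mathcal J_{\mathbf n}$, compute $\widehat G(X_{\mathbf j})$ from the whole sample.
3. Return a curve $\widetilde X$ with the largest of these scores.

**Theorem 4** *Under H1–H3 and (4), with no local dependence condition, $\widetilde X\to\omega$ in probability. If $\Phi=0$, then $\|\widetilde X\|^2=O_{\mathbf P}(L^{1-a}+1/\kappa)$.*

*Proof* Let $n'=\mathrm{Card}\,\mathcal J_{\mathbf n}\asymp n^{1/2}$ and $p=M/n'$. By Lemma 4 with $p_2=0$, the candidates miss $\omega+A_p$ with probability at most $C/M+Cn^{1/2-\theta/(2N)}=C/M+o(1)$. This replaces (13), with $\Lambda=1$ and with $n'$ in place of $n$. The remaining parts of the proofs of Theorems 1 and 3 now apply, with $w_0=w(1/n')$ and with the union bounds taken over the $n'$ candidates. □

## 4 Conclusion and discussion

For the Gaussian laws considered here, an accurate density estimate does not make the modal curve consistent. Under the small ball condition (3), polynomial mixing of any order changes the power of $\log n$ in the admissible bandwidth, and Theorems 1 and 2 give the exact loss. Keeping about $\sqrt n$ well-separated candidates restores the bound available under (2), and also reduces the computation.

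The lower bounds concern the modal curve and not all estimators, as Theorem 4 shows. Each is attained by a single field along a subsequence of regions. They also apply under the weaker mixing condition (8) of Dabo-Niang et al. (2010), whereas our upper bounds use their condition (7). We have not determined the exact error at the boundary $\theta\varepsilon_1=N$. Nor have we treated the supremum norm, finite-rank semi-metrics, or sums restricted to small spatial vicinities.
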